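# SUPERLINEARLY CONVERGENT PATTERN SEARCH FROM RANKS ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal local rate of convergence of direct search methods that can rank objective values but cannot read them. For a polyhedron of dimension at least two with a rational constraint matrix, we construct a feasible point pattern search method. Its limit points are Karush–Kuhn–Tucker points if the objective is continuously differentiable and the initial level set is compact. Suppose that one limit point is a local minimizer with quadratic growth and a Hölder continuous Hessian. Then the iterates eventually remain on the optimal face, and if this face has dimension $d\ge1$, the error after $N$ evaluations is at most $N^{-(1-o(1))N/d}$. If only $\mu$ objective values may be stored, the bound is $(\mu+1)^{-(1-o(1))N/d}$. Both exponents are optimal, already for minimizing the squared distance to almost every point. For the same objectives on a feasible region of dimension one, feasible ranking methods converge at best linearly to almost every interior minimizer.

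**Key words.** Pattern search, linear constraints, ranking, superlinear convergence.

**AMS subject classifications.** 90C56, 65K05, 65Y20

## 1. Introduction.

This paper takes up the pattern search methods of Lewis and Torczon [11] for the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&a_i^Tx\le\beta_i,\quad i=1,\dots,m,\end{array}\tag{1.1}$$

where $x\in\mathbf R^n$ and $a_i\ne0$. An equality is written as two inequalities, and $m=0$ is allowed.

These methods need to know only which of two points is better. In [11, Section 2] this advantage is weighed against the superlinear convergence of May's algorithm [13], which computes with the numerical values of $f$. We ask whether one must choose between the two properties. How fast can a method converge, per evaluation of $f$, if it sees nothing but the order of the values?

Suppose that the feasible region has dimension at least two and that the smallest face containing the minimizer has dimension $d\ge1$. Assume the hypotheses for global convergence in [11], together with quadratic growth and a Hölder continuous Hessian at the minimizer. We show that the optimal number of evaluations for accuracy $\varepsilon$ is

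$$(d+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

Ranks therefore suffice for R-superlinear convergence, with every evaluation counted and every trial point feasible. If at most $\mu$ values can be stored, the optimal convergence factor per evaluation is exactly $(\mu+1)^{-1/d}$. The conditioning of the problem affects only lower order terms. The method is given no constants describing $f$, and we assume neither strict complementarity nor linear independence of the active constraints.

The method evaluates a row of closely spaced points and uses their values as a ruler. By moving a probe farther and farther along a nearly level direction, it reads successive digits of a slope from the *same* ruler. This needs two independent directions, and we prove that the resulting speed cannot be attained on a line.

## 2. Background.

Kiefer [8] found the optimal search for a unimodal function of one variable; it uses only comparisons and converges linearly. In several variables, Dolan, Lewis, and Torczon [2] bounded the error of pattern search by the step length at unsuccessful iterations. Kolda, Lewis, and Torczon [9] proved a corresponding stationarity bound under linear constraints. Active constraints are identified without derivatives in [10, 12]. Our rule for estimating them follows Facchinei, Fischer, and Kanzow [3].

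The closest earlier work is that of Teytaud and Gelly [17]; see also [4]. By counting outcomes, they showed that comparison-based methods converge at best linearly in the number of comparisons. They also observed that a complete ranking carries more information per evaluation, and they obtained superlinear convergence in particular cases. Our Theorem 4.3 adapts their counting argument to the faces of a polyhedron. Our contribution is to attain the counting bound, with its exact exponent, for general smooth objectives, and to show that it cannot be attained on a line. We know of no earlier result of either kind.

Karabag, Neary, and Topcu [6] and Zhang and Li [18] recover the direction of a gradient from comparisons. The latter bisect on ratios of directional derivatives, and our measurement builds on that idea. More recent complexity results for comparison oracles appear in [15, 16]. In that model a query yields one bit, which excludes superlinear convergence. The reuse of one Jacobian for several Newton steps, which we need for the exact exponent, is classical [7, 14].

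Section 3 describes the method and Section 4 states the results. Section 5 collects standard facts, and Sections 6 and 7 give the proofs. Sections 8 and 9 contain comments and conclusions. An error bound is proved in Section 10.

**Notation.** The feasible region is $\Omega$, the projection onto it is $P_\Omega$, and $g=\nabla f$. Norms are Euclidean unless marked otherwise, and logarithms are natural. We count $\Omega$ among its own faces. For $x\in\Omega$ and $\xi\ge0$, let

$$I(x,\xi)=\{i\mid \beta_i-a_i^Tx\le\xi\|a_i\|\},\qquad K^\circ(x,\xi)=\{w\mid a_i^Tw\le0,\ i\in I(x,\xi)\}.$$

Thus $K^\circ(x,0)$ is the tangent cone at $x$.

## 3. Pattern search with ranks.

Consider first $f(s,t)=rs+t$, with $r\in(0,1)$ unknown. Evaluate the nine points $(0,1),\dots,(0,9)$. The rank of $f(10,0)$ among their values gives the first decimal digit of $r$. If that digit is $3$, the rank of $f(100,-30)$ among the same nine values gives the second digit, and so on.

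In base $q$ we obtain $D$ digits from $q-1+D$ evaluations. Taking $q$ near $D/\log D$ gives an error $N^{-(1-o(1))N}$ after $N$ evaluations. For a nonlinear objective we shrink the whole configuration until curvature is negligible.

### 3.1. The information available.

A *ranking method with memory* $\mu\in\{1,2,\dots,\infty\}$ keeps a list of at most $\mu$ evaluated points. It repeatedly chooses a point and learns how its value compares with each value on the list. It may then add the point to the list and delete any entries, leaving at most $\mu$. Each such query is one evaluation, even if the point has been evaluated before.

The method knows $\Omega$ and may remember all locations and outcomes. After $N$ evaluations it names an estimate $\hat x_N$. It is *feasible* if it evaluates only points of $\Omega$. Methods are deterministic unless we say otherwise.

### 3.2. The measurement.

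The procedure in Fig. 3.1 estimates the ratio $g(p)^Tu/g(p)^Tv$, starting from an interval $[\lambda,\lambda+W]$. It needs memory $q-1$.

> Given $p,u,v$, an interval $[\lambda,\lambda+W]$, integers $q\ge2$ and $D\ge1$, and $\delta>0$:
>
> a) Evaluate and store the *marks* $p+j\delta v$, $j=1,\dots,q-1$.
>
> b) Do the following $D$ times. Evaluate the *probe* $p+(q\delta/W)(u-\lambda v)$. Let $j$ be the largest index of a mark whose value is less than that of the probe, or $0$ if there is none. Replace $(\lambda,W)$ by $(\lambda+jW/q,\ W/q)$.
>
> c) Return $\lambda$.

FIG. 3.1. *Measuring $D$ digits of a ratio of slopes.*

### 3.3. The pattern.

Following [11], fix $\xi^*>0$ and a finite set $\Gamma$ of nonzero integer vectors that includes generators of $K^\circ(x,\xi)$ for all $x\in\Omega$ and $0\le\xi\le\xi^*$. Only finitely many cones occur, so such a set exists when the $a_i$ are rational.

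We call $x\in\Omega$ *$\Delta$-minimal* if $f(x+\Delta c)\ge f(x)$ for every $c\in\Gamma$ with $x+\Delta c\in\Omega$. Testing this needs memory one.

### 3.4. The search step.

Assume $\dim\Omega\ge2$. For a face $F$ of dimension $d\ge1$, fix an orthonormal basis $U=[u_1\cdots u_d]$ of the subspace parallel to $F$. Also fix unit vectors $v_1,\dots,v_d$ as follows.

- If $d\ge2$, let $v_i=u_d$ for $i<d$, and let $v_d=u_1$.
- If $d=1$, let $v_1$ be a feasible direction at the relative interior points of $F$ that is not parallel to $u_1$.

For $y$ in the affine hull of $F$, a radius $\rho>0$, and a switch $\kappa\in\{0,1\}$, consider

$$R_i(y,\rho)=\frac{g(y+\rho v_i)^Tu_i}{\rho^\kappa\,g(y+\rho v_i)^Tv_i},\qquad i=1,\dots,d.\tag{3.1}$$

To *measure* $R(y,\rho)$ means to run Fig. 3.1 for each $i$, with

$$p=y+\rho v_i,\qquad u=u_i,\qquad v=\rho^\kappa v_i,\qquad\delta=\rho\eta^7.$$

The parameters depend only on $\mu$ and the current step length $\Delta\le1/3$:

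$$b=\log(1/\Delta),\quad M=\lceil\log b\rceil,\quad T=\lceil b/M^3\rceil,\quad q=\min\{\mu+1,\ 2+\lfloor T/M\rfloor\},$$

$$\eta=q^{-T},\qquad S=q^M,\qquad\Delta^+=\min\{\Delta/2,\ S(S\eta)^M\Delta\}.$$

The factor $S$ will absorb the unknown constants of the problem.

With the proper switch, $R(y,\rho)$ is almost a function of $(y-x_*)/\rho$ alone near a minimizer $x_*$. The search step in Fig. 3.2 linearizes this function once, at a large radius, and then uses the linearization at $M$ smaller radii.

> Given $x\in\Omega$, $\Delta$, and $\kappa$:
>
> a) Let $F=\{z\in\Omega\mid a_i^Tz=\beta_i,\ i\in I(x,\sqrt\Delta)\}$ and $d=\dim F$. Let $y_0$ be the projection of $x$ onto the affine hull of $F$. If $d=0$, return $y_0$.
>
> b) Let $\bar\rho=\Delta/\eta^2$. Measure $R(y_0,\bar\rho)$ and $R(y_0+\bar\rho\eta u_l,\bar\rho)$ for $l=1,\dots,d$, using the interval $[-S/2,S/2]$ and $D=2T+M$. Call the results $\phi$ and $\phi^l$. Let $\hat J$ have columns $(\phi^l-\phi)/\eta$.
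>
> c) For $j=0,\dots,M-1$, let $\rho_j=(S\eta)^jS\Delta/\eta$. Measure $R(y_j,\rho_j)$ with $D=T+M$, using for component $i$ the interval of width $S\eta$ centered at $\phi_i$. Call the result $\psi^j$, and set $y_{j+1}=y_j-\rho_jU\hat J^{-1}(\psi^j-\phi)$.
>
> d) Return $y_M$.
>
> *Safeguard.* Stop and return $x$ if $F$ is empty, if a point to be evaluated is infeasible, or if $\hat J$ is singular. Do the same if the point to be returned is infeasible or farther than $\sqrt\Delta$ from $x$.

FIG. 3.2. *The search step.*

### 3.5. The accelerated pattern search method.

Fig. 3.3 states the method. It is feasible, and it has memory $\mu$ because $x_k$ is evaluated afresh in step a). Its estimate $\hat x_N$ is the last iterate completed within $N$ evaluations.

> Let $x_0\in\Omega$, $0<\Delta_0\le1/3$, and $\kappa_0=0$. For $k=0,1,\dots$:
>
> a) Obtain $y$ from the search step at $(x_k,\Delta_k,\kappa_k)$. Evaluate $x_k$ and $y$. Let $z=y$ if $f(y)<f(x_k)$, and $z=x_k$ otherwise.
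>
> b) If $z$ is $\Delta_k^+$-minimal, call the iteration *confirmed*, and set $x_{k+1}=z$, $\Delta_{k+1}=\Delta_k^+$, $\kappa_{k+1}=\kappa_k$.
>
> c) Otherwise set $\Delta_{k+1}=\Delta_k/2$ and $\kappa_{k+1}=1-\kappa_k$. From $z$, take feasible steps in $\Delta_{k+1}\Gamma$ that strictly decrease $f$, until none exists. Let $x_{k+1}$ be the point reached.

FIG. 3.3. *The accelerated pattern search method.*

## 4. Convergence analysis.

Hypotheses 1–3 below are those of [11].

HYPOTHESIS 0. *The dimension of $\Omega$ is at least two.*

HYPOTHESIS 1. *The vectors $a_i$ are rational.*

HYPOTHESIS 2. *The level set $\{x\in\Omega\mid f(x)\le f(x_0)\}$ is compact.*

HYPOTHESIS 3. *The function $f$ is $C^1$ near this level set.*

THEOREM 4.1. *Under Hypotheses 0–3, every iteration of Fig. 3.3 terminates, and every limit point of $\{x_k\}$ is a Karush–Kuhn–Tucker point of (1.1).*

For the local rate we need one more assumption. Its growth condition follows from the usual second-order sufficient condition.

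HYPOTHESIS 4. *Near $x_*\in\Omega$, the function $f$ has a Hessian that is Hölder continuous with some exponent $\alpha\in(0,1]$. For some $\sigma>0$ and all $x\in\Omega$ near $x_*$,*

$$f(x)\ge f(x_*)+\sigma\|x-x_*\|^2.\tag{4.1}$$

THEOREM 4.2. *Assume Hypotheses 0–3, and let $x_*$ be a limit point of $\{x_k\}$ that satisfies Hypothesis 4. Let $F_*$ be the smallest face containing $x_*$, and let $d=\dim F_*$. Then $x_k\to x_*$, and $x_k\in F_*$ for all large $k$. In particular, convergence is finite if $d=0$. If $d\ge1$, then as $N\to\infty$,*

$$\|\hat x_N-x_*\|\le\begin{cases}(\mu+1)^{-(1-o(1))N/d}&\text{if }\mu<\infty,\\[2pt] N^{-(1-o(1))N/d}&\text{if }\mu=\infty.\end{cases}$$

For the lower bounds we use $f_\theta(x)=\|x-\theta\|^2$, $\theta\in\mathbf R^n$. This objective satisfies Hypotheses 2–4 with $x_*=P_\Omega\theta$. Let $d(\theta)$ be the dimension of the smallest face containing $P_\Omega\theta$, and put

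$$Z_N=\prod_{j=1}^N\min\{j,\mu+1\}.$$

THEOREM 4.3. *Fix any ranking method with memory $\mu$, feasible or not. For almost every $\theta$ with $d(\theta)\ge1$, its estimates for $f_\theta$ satisfy*

$$\|\hat x_N-P_\Omega\theta\|\ge(N^2Z_N)^{-1/d(\theta)}\quad\text{for all large }N.$$

Since $Z_N\le(\mu+1)^N$ and $Z_N\le N^N$, both exponents in Theorem 4.2 are optimal. Hypothesis 0 cannot be removed:

THEOREM 4.4. *Let $\dim\Omega=1$, and fix any feasible ranking method, with any memory. For almost every $\theta$ with $d(\theta)=1$, its estimates for $f_\theta$ satisfy*

$$\|\hat x_N-P_\Omega\theta\|\ge N^{-2}16^{-N}\quad\text{for all large }N.$$

By Fubini's theorem, these two lower bounds also hold with probability one for randomized methods. Our last result measures the benefit of ranking without passing to a limit.

THEOREM 4.5. *Let $n\ge2$, $0<\varepsilon\le1/(2n)$, and $B=n\log(1/\varepsilon)$. Suppose we are given a ball in $\Omega$ centered at $p$ on which $g$ is Lipschitz with constant $L>0$, and a positive lower bound on $\|g(p)\|/L$. A feasible ranking method with unlimited memory finds $g(p)/\|g(p)\|$ to within $\varepsilon$ in at most $14B/\log B$ evaluations.*

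*Even for linear objectives, every ranking method needs at least $B/(2\log B)$ evaluations in the worst case. With memory one it needs at least $B/2$.*

## 5. Results from the standard theory.

We use three facts about polyhedra.

PROPOSITION 5.1.

(i) [11, Proposition 8.1] *The polar of a cone generated by finitely many rational vectors is generated by finitely many integer vectors.*

(ii) [11, Corollary 10.2] *Given $c_1,\dots,c_r$, there is $C$ such that every $w$ in the cone they generate equals $\sum_jt_jc_j$ for some $t\ge0$ with $\|t\|\le C\|w\|$.*

(iii) [5] *Given a consistent finite system of linear equations and inequalities, there is $C$ such that the distance from any point to the solution set is at most $C$ times the largest violation at that point.*

The next argument is that of Audet and Dennis [1].

PROPOSITION 5.2. *Suppose $z_k$ is $\Delta_k$-minimal, $z_k\to\bar x$, $\Delta_k\to0$, and $f$ is $C^1$ near $\bar x$. Then $\bar x$ is a Karush–Kuhn–Tucker point.*

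*Proof.* Let $c\in\Gamma\cap K^\circ(\bar x,0)$. A step along $c$ does not reduce the slack of any constraint active at $\bar x$, so $z_k+\Delta_kc$ is feasible for large $k$. Minimality and the mean value theorem give $g(\bar x)^Tc\ge0$. These vectors $c$ generate the tangent cone, and Farkas' lemma finishes the proof. □

The following error bound is in the spirit of [2, 9]. We prove it in Section 10, because we need it under quadratic growth alone.

PROPOSITION 5.3. *Under Hypothesis 4 there are $r_{5.3},c_{5.3}>0$ such that $\|x-x_*\|\le c_{5.3}\Delta$ whenever $x$ is $\Delta$-minimal, $\|x-x_*\|\le r_{5.3}$, and $\Delta\le r_{5.3}$.*

## 6. Proof of Theorems 4.1 and 4.2.

We first show that curvature does little harm to the measurement, even if it causes a wrong digit.

PROPOSITION 6.1. *Let $\lambda,W$ be the initial values in Fig. 3.1, and let $\tau=Wq^{-D}$. Suppose that $\gamma=g(p)^Tv>0$ and that $r=g(p)^Tu/\gamma$ lies in $[\lambda,\lambda+W]$. Suppose also that every evaluated point $z$ satisfies*

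$$|f(z)-f(p)-g(p)^T(z-p)|<\gamma\delta q^{-D}.\tag{6.1}$$

*Then the returned number is within $2\tau$ of $r$.*

*With or without these assumptions, every probe has the form $p+h(u-\lambda'v)$ with $0<h\le\delta/\tau$ and $\lambda'\in[\lambda,\lambda+W]$.*

*Proof.* The intervals are nested, and the last one used for a probe has width $q\tau$. This proves the final assertion.

Let $[\lambda',\lambda'+W']$ be the current interval. Put $h=q\delta/W'\ge2\delta/W$ and $t_j=\lambda'+jW'/q$. By (6.1),

$$f(\text{probe})-f(\text{mark }j)=\gamma h(r-t_j)+E_j,\qquad|E_j|<2\gamma\delta q^{-D}\le\gamma h\tau.$$

Hence $r>t_j-\tau$ if mark $j$ is below the probe, and $r<t_j+\tau$ if it is not.

We claim that $r$ always lies within $\tau$ of the current interval. Let $j$ be the selected index, so that the next interval is $[t_j,t_{j+1}]$. The inequality $r\ge t_j-\tau$ follows from the comparison with mark $j$ if $j>0$, and by induction if $j=0$. The inequality $r\le t_{j+1}+\tau$ follows from the comparison with mark $j+1$ if $j<q-1$, and by induction otherwise. The final interval has width $\tau$, which gives the result. □

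In the next two propositions we assume Hypotheses 0 and 4 and $d=\dim F_*\ge1$. Let $U$ and $v_i$ belong to $F_*$, and write $g_*=g(x_*)$ and $H=\nabla^2f(x_*)$. Since $x_*$ is a local minimizer in the relative interior of $F_*$, we have $U^Tg_*=0$ and $g_*^Tv_i\ge0$. Define $\kappa_*=1$ if $d=1$ and $g_*^Tv_1>0$, and $\kappa_*=0$ otherwise.

PROPOSITION 6.2. *Let $\kappa=\kappa_*$. There are $c_{6.2}>0$ and a smooth map $\Phi$ near $0\in\mathbf R^d$, with nonsingular Jacobian $J=\Phi'(0)$, such that the following holds uniformly for small $\rho>0$ and $\|w\|$. At $y=x_*+\rho Uw$, every denominator in (3.1) is at least $c_{6.2}\rho$, and*

$$R(y,\rho)=\Phi(w)+O(\rho^\alpha).$$

*Proof.* We have

$$g(y+\rho v_i)=g_*+\rho H(v_i+Uw)+O(\rho^{1+\alpha}).\tag{6.2}$$

If $\kappa_*=1$, take $\Phi(w)=u_1^TH(v_1+u_1w)/g_*^Tv_1$. The estimates follow from (6.2), and $J>0$ because (4.1) gives $u_1^THu_1\ge2\sigma$.

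Now let $\kappa_*=0$, and let $V$ be the span of the $u_i$ and $v_i$. For $z\in V$ we have $g_*^Tz=0$, and at least one of $z$ and $-z$ is a feasible direction at $x_*$. By (4.1), $H$ is positive definite on $V$. The estimates therefore follow from (6.2) with

$$\Phi_i(w)=\frac{u_i^TH(v_i+Uw)}{v_i^TH(v_i+Uw)}.$$

Let $\tilde u_i=u_i-\Phi_i(0)v_i\ne0$. This is the component of $u_i$ that is $H$-orthogonal to $v_i$. Differentiation gives

$$(Jw)_i=\frac{\tilde u_i^THUw}{v_i^THv_i}.$$

Suppose $Jw=0$. If $d\ge2$, then $\tilde u_1,\dots,\tilde u_{d-1}$ span the $H$-orthogonal complement of $u_d$ in the range of $U$. Hence $Uw=tu_d$ for some $t$, which is also trivially true if $d=1$. The last equation now reads $0=t\,\tilde u_d^THu_d=t\,\tilde u_d^TH\tilde u_d$. Thus $w=0$. □

We record how the parameters behave as $\Delta\to0$ with $\mu$ fixed. We have $M\to\infty$, $M=o(T)$, and $q=o(T)$. Consequently $S\to\infty$ and $S^3\eta=q^{3M-T}\to0$. Moreover $MT\log q=O(b/\log b)$. It follows that $\eta=\Delta^{o(1)}$ and that all radii in Fig. 3.2 are uniformly $\Delta^{1+o(1)}$. Finally, for small $\Delta$ we have $\Delta^+=S(S\eta)^M\Delta$, and so

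$$\log(\Delta/\Delta^+)=M(T-M-1)\log q\sim MT\log q=o(b).\tag{6.3}$$

PROPOSITION 6.3. *Let $\kappa=\kappa_*$, $x\in\Omega$, and $\|x-x_*\|\le c_{5.3}\Delta$. If $\Delta$ is small enough, the search step selects $F=F_*$, does not invoke the safeguard, and returns $y\in F_*$ with $\|y-x_*\|=O(\Delta^+/S)$.*

*Proof.* The implied constants below do not depend on $x$, $\Delta$, or $j$.

The hyperplanes active at $x_*$ are within $c_{5.3}\Delta<\sqrt\Delta$ of $x$, and the distances to the others are bounded away from zero. Hence $F=F_*$ and $\|y_0-x_*\|\le c_{5.3}\Delta$.

*A single measurement.* Consider a measurement at $y=x_*+\rho Uw$ with $\|w\|\le2\eta$, and suppose its initial intervals contain the components of $R(y,\rho)$. In both b) and c) we have $\tau=\eta^2$ and $q^{-D}\ge\eta^2/S$, and the intervals lie in $[-S,S]$.

By Proposition 6.1, the probes for component $i$ have the form

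$$y+su_i+(\rho+t)v_i,\qquad|s|+|t|=O(S\rho\eta^5)=o(\rho).$$

So do the marks, because $q\le S$. These points lie in $x_*+K^\circ(x_*,0)$ and tend to $x_*$, so they are feasible.

Since $g$ is Lipschitz near $x_*$, the left side of (6.1) is $O(S^2\rho^2\eta^{10})$. By Proposition 6.2, the right side is at least $c_{6.2}\rho^2\eta^9/S$. Their quotient is $O(S^3\eta)\to0$, so (6.1) holds. Since $\rho^\alpha=o(\eta^2)$, the measurement returns

$$\Phi(w)+O(\eta^2)=\Phi(0)+Jw+O(\eta^2).\tag{6.4}$$

*Step b).* Here $w=O(\eta^2)$ or $w=\eta e_l+O(\eta^2)$, where $e_l$ is a coordinate vector. The ratios are bounded, so they lie in $[-S/2,S/2]$. By (6.4),

$$\phi=\Phi(0)+O(\eta^2),\qquad\hat J=J+O(\eta).$$

Thus $\hat J$ has a bounded inverse.

*Step c).* Write $y_j=x_*+\rho_jUw_j$, using the formula for $\rho_j$ also at $j=M$. Then $\|w_0\|\le c_{5.3}\eta/S\le\eta$.

Suppose $\|w_j\|\le\eta$. Then $R(y_j,\rho_j)-\phi=O(\eta)$, so the intervals of width $S\eta$ contain the ratios. By (6.4),

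$$\psi^j-\phi=Jw_j+O(\eta^2)=\hat Jw_j+O(\eta^2).$$

Since $\rho_{j+1}=S\eta\rho_j$, we obtain

$$w_{j+1}=\frac{w_j-\hat J^{-1}(\psi^j-\phi)}{S\eta}=O(\eta/S).$$

In particular $\|w_{j+1}\|\le\eta$, and the induction continues.

Finally, $\eta\rho_M=\Delta^+$, so $\|y_M-x_*\|=O(\Delta^+/S)$. For small $\Delta$ this point lies in $F_*$ and within $\sqrt\Delta$ of $x$. □

### 6.1. The proof of Theorem 4.1.

In step c) of Fig. 3.3, the accepted points lie on the translated lattice $z+\Delta_{k+1}\mathbf Z^n$ and in a compact set. Their values decrease strictly, so there are finitely many. Thus every iteration terminates.

For $k\ge1$ the point $x_k$ is $\Delta_k$-minimal, and $\Delta_{k+1}\le\Delta_k/2$. Proposition 5.2 therefore applies to every convergent subsequence. □

### 6.2. The proof of Theorem 4.2.

*Convergence.* The values $f(x_k)$ are nonincreasing and tend to $f(x_*)$. Choose $r>0$ so that (4.1) holds within distance $2r$ of $x_*$. In late iterations, every accepted move is shorter than $r$ and decreases $f$. By (4.1), such a move cannot leave the set

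$$\{x\in\Omega\mid\|x-x_*\|<r,\ f(x)<f(x_*)+\sigma r^2\}.$$

Infinitely many iterates lie in this set, so all late ones do. Now (4.1) gives $x_k\to x_*$, and Proposition 5.3 gives

$$\|x_k-x_*\|\le c_{5.3}\Delta_k\quad\text{for large }k.\tag{6.5}$$

As in Proposition 6.3, the search step then selects $F_*$, whatever the switch. If $d=0$, it returns $x_*$ and all late iterations are confirmed. Assume from now on that $d\ge1$.

*Confirmation.* Consider a late iteration with $\kappa_k=\kappa_*$. Proposition 6.3 and $U^Tg_*=0$ give

$$f(z)-f(x_*)\le f(y)-f(x_*)=o\big((\Delta_k^+)^2\big).$$

By (4.1), $\|z-x_*\|=o(\Delta_k^+)$. Every $c\in\Gamma$ has $\|c\|\ge1$, so at every feasible poll point

$$f(z+\Delta_k^+c)\ge f(x_*)+\sigma(\Delta_k^+)^2/4>f(z).$$

The iteration is therefore confirmed and keeps its switch. A late iteration with the other switch is either confirmed or changes the switch to $\kappa_*$. Hence all but finitely many iterations are confirmed.

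*Identification.* For large $k$ we now have either $x_{k+1}=x_k$ or $x_{k+1}\in F_*$. Since $x_k\to x_*\in F_*$, the iterates enter $F_*$ and remain there.

*The rate.* Let $N_k$ be the number of evaluations made before iteration $k$, and index the parameters by $k$. A late iteration, with either switch, costs at most

$$d(d+1)(q_k+2T_k+M_k)+dM_k(q_k+T_k+M_k)+|\Gamma|+2=(d+o(1))M_kT_k.$$

By (6.3),

$$N_{k+1}-N_k\le(d+o(1))\frac{b_{k+1}-b_k}{\log q_k},\qquad b_{k+1}\sim b_k.\tag{6.6}$$

Let $N_k\le N<N_{k+1}$. By (6.5), $\|\hat x_N-x_*\|\le c_{5.3}e^{-b_k}$.

If $\mu<\infty$, then $q_k=\mu+1$ for large $k$. Summing (6.6) gives $N\le(d+o(1))b_k/\log(\mu+1)$, which proves the first bound.

If $\mu=\infty$, then $\log q_k\sim\log b_k\sim\log b_{k+1}$. Summing (6.6) gives

$$N\le(d+o(1))\int_2^{b_{k+1}}\frac{dt}{\log t}=(d+o(1))\frac{b_k}{\log b_k}.$$

In particular $b_k\ge N$ for large $N$. Hence $b_k\ge(1-o(1))(N/d)\log N$, which proves the second bound. □

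## 7. Proof of Theorems 4.3–4.5.

A *history* is a sequence of outcomes of evaluations. A fixed method has finitely many histories of each length, so it can evaluate only countably many points. We discard the null set of $\theta$ for which two distinct such points have equal values of $f_\theta$.

### 7.1. The proof of Theorem 4.3.

Before evaluation $j$ the list has at most $\min\{j-1,\mu\}$ entries, and their order is known. If the new point is on the list, the outcome is forced. Otherwise there are at most $\min\{j,\mu+1\}$ outcomes. Hence $\hat x_N$ takes at most $Z_N$ values.

Fix a face $F$ of dimension $d\ge1$ and a ball in $\mathbf R^n$. Consider those $\theta$ in the ball for which $P_\Omega\theta$ lies in the relative interior of $F$. For them, $P_\Omega\theta$ is the orthogonal projection of $\theta$ onto the affine hull of $F$. Those with $\|\hat x_N-P_\Omega\theta\|<r$ therefore have measure at most $CZ_Nr^d$, with $C$ independent of $N$ and $r$.

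For $r=(N^2Z_N)^{-1/d}$ these measures are summable. The Borel–Cantelli lemma, applied to all faces and to countably many balls covering $\mathbf R^n$, gives the theorem. □

### 7.2. The proof of Theorem 4.4.

We may give the method unlimited memory. Identify the line containing $\Omega$ isometrically with $\mathbf R$, and let $t$ be the projection of $\theta$ onto it. Restrict $t$ to a bounded open interval in $\Omega$. We show that at most $16^N$ histories of length $N$ occur.

Comparing distinct points $y$ and $y'$ reveals on which side of $(y+y')/2$ the number $t$ lies. A history of length $N$ thus confines $t$ to an open interval, of length $\ell_N$. The evaluated points determine *gaps* between consecutive distinct points. Call a gap *short* if its length is less than $2\ell_N$, and let $s_N$ be the number of short gaps, with $s_0=0$.

A new point $y$ cuts the current interval at those midpoints $(y+y_i)/2$ that fall inside it, where the $y_i$ are the earlier points. A repeated point makes no cut. There are at most two end pieces. Every other piece lies between two consecutive cuts and has half the length of a short gap, and distinct pieces correspond to distinct gaps.

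Label the end pieces $0$, and label the others $1,2,\dots$ in order of nonincreasing length, breaking ties by position. Let $r_{N+1}$ be the label of the piece containing $t$. The gaps corresponding to labels $1,\dots,r_{N+1}$ have length at least $2\ell_{N+1}$, so they cease to be short. No old gap becomes short, and inserting $y$ creates at most two new gaps. Therefore

$$s_{N+1}\le s_N-r_{N+1}+2,$$

and so $r_1+\dots+r_N\le2N$.

There are $\binom{3N}{N}\le8^N$ sequences of nonnegative integers with this property. Such a sequence, together with a choice of left or right for each label $0$, determines the history. This proves the bound $16^N$. The argument of Section 7.1 now applies with $16^N$ in place of $Z_N$. □

### 7.3. The proof of Theorem 4.5.

Write $g=g(p)$. Evaluate the $2n$ points $p\pm he_i$, with $h>0$ so small that they lie in the given ball and $Lh\le\|g\|/(2\sqrt n)$. Let $p+hv$ have the largest value. Then

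$$g^Tv\ge\|g\|_\infty-Lh\ge\|g\|_\infty/2.$$

The vector $r=g/g^Tv$ thus has entries in $[-2,2]$ and norm at least one.

Apply Fig. 3.1 to each $u=e_i$, using the same marks throughout, with the interval $[-2,2]$ and

$$q=\lceil\sqrt B\rceil,\qquad D=\lceil\log(16\sqrt n/\varepsilon)/\log q\rceil.$$

The left side of (6.1) is at most a known multiple of $L\delta^2$. The lower bound on $\|g\|/L$ therefore lets us choose $\delta$ so that (6.1) holds and all points lie in the ball. We obtain each entry of $r$ to within $8q^{-D}$. After normalization the error is at most $16\sqrt n\,q^{-D}\le\varepsilon$.

Since $\varepsilon\le1/(2n)\le1/4$, we have $\log(16\sqrt n/\varepsilon)\le\frac72\log(1/\varepsilon)$ and $\log B\le2\log(1/\varepsilon)$. The number of evaluations is thus at most

$$2n+q-1+nD\le3n+\sqrt B+7B/\log B\le14B/\log B.$$

For the lower bound, take $f(x)=\theta^Tx$ with $\|\theta\|=1$. Outside a null set of $\theta$ there are no ties between distinct points, so $N$ evaluations allow at most $Z_N$ outputs. The closed $\varepsilon$-balls about these outputs cover a dense subset of the sphere, and hence all of it. Projecting onto an equatorial disc and comparing volumes gives

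$$\log Z_N\ge(n-1)\log(1/\varepsilon)\ge B/2.$$

Both lower bounds follow, because $Z_N\le N^N$ in general, $Z_N\le2^N$ for memory one, and $B>e$. □

## 8. Comments on the algorithm.

### 8.1. Accuracy of the values.

The iterates do not change if $f$ is composed with a strictly increasing function, even a discontinuous one. Theorems 4.1 and 4.2 therefore cover all such objectives.

The search step also tolerates small errors in the values. In the proof of Proposition 6.3, the right side of (6.1) is at least $\Delta^{2+o(1)}$. That proposition remains true if each value is perturbed by at most $\Delta^{2+\nu}$, for any fixed $\nu>0$. For comparison, points of $F_*$ within distance $\Delta$ of $x_*$ differ in value by only $O(\Delta^2)$.

### 8.2. Active constraints and multipliers.

Theorem 4.2 gives finite identification in the sense of [11, Section 7.2]: the iterates land on the active constraints and stay there. This includes constraints whose multipliers vanish.

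Suppose that $\Omega$ has interior and $g_*\ne0$. Theorem 4.5, applied at an interior point within $\varepsilon$ of $x_*$, gives $g_*/\|g_*\|$ to within $O(\varepsilon)$. If the active normals are independent, this determines the multipliers divided by $\|g_*\|$ to the same order. Ranks cannot determine the missing factor.

### 8.3. Limitations.

Theorem 4.2 is asymptotic. Its $o(1)$ terms depend on the problem and decay slowly, and we make no claim about performance at ordinary precision. Under degeneracy the set $\Gamma$ can be large, as in [11], although polling eventually takes a vanishing share of the evaluations when $d\ge1$.

## 9. Conclusions.

Under Hypotheses 0–4, a feasible method can use only ranks, converge globally, identify the active constraints, and converge superlinearly. The optimal exponent depends only on the dimension of the optimal face and the number of stored values. On a line, reading a ruler uses up its gaps and convergence remains linear. We have not determined the best linear factor in that case.

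## 10. Appendix: the error at an unsuccessful poll.

*Proof of Proposition 5.3.* Write $g_*=g(x_*)$ and $H=\nabla^2f(x_*)$. Let $\xi=\Delta\max_{c\in\Gamma}\|c\|$ and $I=I(x,\xi)$. If $r_{5.3}$ is small, then $\xi\le\xi^*$ and $I\subset I(x_*,0)$. Only finitely many sets $I$ occur, so the constants below are uniform.

For $c\in\Gamma\cap K^\circ(x,\xi)$, the point $x+\Delta c$ is feasible. Minimality and the Lipschitz continuity of $g$ give $g(x)^Tc\ge-O(\Delta)$. By Proposition 5.1(ii),

$$g(x)^Tw\ge-O(\Delta)\|w\|\quad\text{for all }w\in K^\circ(x,\xi).\tag{10.1}$$

Consider the system

$$a_i^Te\le0\quad(i\in I(x_*,0)),\qquad a_i^Te=0\quad(i\in I).$$

It has the solution $0$, and $x-x_*$ violates it by $O(\Delta)$. By Proposition 5.1(iii), it has a solution $e$ with $\|x-x_*-e\|=O(\Delta)$. Since $-e\in K^\circ(x,\xi)$, inequality (10.1) gives

$$g(x_*+e)^Te\le g(x)^Te+O(\Delta)\|e\|\le O(\Delta)\|e\|.$$

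If $r_{5.3}$ is small, then $x_*+2e$ is feasible. Taylor's theorem and (4.1) then give

$$\begin{aligned}g(x_*+e)^Te&=g_*^Te+e^THe+o(\|e\|^2)\\&=\tfrac12\big(f(x_*+2e)-f(x_*)\big)+o(\|e\|^2)\ \ge\ \sigma\|e\|^2.\end{aligned}$$

Hence $\|e\|=O(\Delta)$, and so $\|x-x_*\|=O(\Delta)$. □
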